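# Relaxations of Causal Fairness and their Value: A Minimum-Cut Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness, imposed exactly, can reduce a decision policy to a lottery. In practice it is imposed up to a tolerance $\varepsilon$. We determine how much utility a tolerance restores when some causes of the covariates are hidden, for every causal graph in which the protected attribute is a root and almost every smooth model on that graph. The gain is at most $\varepsilon^{\beta-o(1)}$ for every bounded utility, and at least a constant times $\varepsilon^{\beta}$ for an open set of utilities. The exponent depends on the model only through the size $c$ of a minimum vertex cut. If $\varepsilon$ bounds the probability that a decision flips, then $\beta=c/(c+1)$. If it bounds the average violation of the conditional expectation that defines counterfactual fairness, then $\beta=c/(c+2)$. We also find the exponent for every $L^q$ version of these constraints. In particular, if each covariate is downstream of the protected attribute and has a hidden parent, then every nearly fair policy is within $\varepsilon^{1-o(1)}$ of a lottery. Policies are only assumed to be measurable.

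## 1 Introduction

Suppose a college requires that its admissions algorithm treat each applicant as it would have had the applicant's race been different. This is counterfactual fairness (Kusner et al., 2017). Nilforoshan, Gaebler, Shroff, and Goel (2022) showed that the requirement can leave the college with no option but a lottery (see also Corbett-Davies et al., 2023). Fawkes and Evans (2023) found a similar collapse in almost every discrete causal model.

The college has a natural reply: it will ask only that the requirement hold approximately. Much of the methodological literature does the same, through a tolerance or a penalty (Russell et al., 2017; Wu et al., 2019; Garg et al., 2019). The collapse theorems give no rate for such policies. Their practical force therefore rests on a further question: how much does a small violation buy?

Quantitative trade-offs are known when the relevant latent variables can be recovered from the covariates (Zhou et al., 2024; Generali Lince et al., 2026). The lottery arises when they cannot. There, Nilforoshan et al. assume that an applicant's counterfactual covariates spread over an entire stratum. With few hidden variables and many covariates, the counterfactuals instead lie on a low-dimensional surface, and the influence of race may nearly vanish for some applicants.

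Here we answer the question for arbitrary patterns of hidden variables. Section 2 arranges the common relaxations into two families. Section 3 constructs policies that spend the whole tolerance on applicants for whom the protected attribute matters little, and shows that a minimum cut controls how many such applicants there are. Section 4 gives our main result: in almost every model, no policy improves on the resulting exponents. Proofs are in the Appendix.

## 2 Approximate Causal Fairness

### 2.1 Problem Setup

Fix a directed acyclic graph on $A,V_1,\dots,V_m$, listed in topological order. The protected attribute $A$ has no parents. It takes finitely many values, at least two, each with positive probability. Write $\mathrm{pa}(j)$ for the parents of $V_j$ other than $A$. Each $V_j\in[0,1]$ solves

$$F_j^A(V_j\mid V_{\mathrm{pa}(j)})=U_j,\tag{1}$$

where the $U_j$ are uniform and $A,U_1,\dots,U_m$ are independent. The conditional distribution function $F_j^a(t\mid p)$ is $C^\infty$ on the closed cube, has positive density $f_j^a$, and depends on $a$ only if $A\to V_j$.

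These are the quantile-preserving models of Plečko and Meinshausen (2020). Every smooth positive Bayesian network on the cube arises from one, and extra noise in a mechanism can be represented by an extra hidden parent. We write

$$F_j^a(t\mid p)=t+t(1-t)B_j^a(t,p).$$

The models $\theta=(B_j^a)$ then form an open subset $\Theta$ of a product of $C^\infty$ spaces.

The decision maker sees $X=(A,V_O)$ for a set $O$ of *observed* nodes. The other nodes are *hidden*. Following Nilforoshan et al., a *policy* is a measurable function $d(x)\in[0,1]$, and the decision is $D=\mathbb 1_{U_D\le d(X)}$ for an independent uniform $U_D$. Given a budget $0<b<1$, the policy is *feasible* if $\mathbb E[d(X)]\le b$. For a bounded utility function $u$, its utility is $u(d)=\mathbb E[d(X)u(X)]$.

To include path-specific fairness, let $R$ be a set of *resolving* nodes, through which $A$ is allowed to act (Kilbertus et al., 2017). A node is *affected* if a directed path containing no node of $R$ leads to it from $A$. To form the counterfactual covariates $X(a')$, set $A$ to $a'$, keep the unaffected nodes at their actual values, and solve (1) again at the affected nodes. Taking $R=\emptyset$ gives ordinary counterfactuals.

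Our running example is the admissions graph of Nilforoshan et al. Race $A$ influences education $E$. Education influences preparation $M$. Both $E$ and $M$ influence a test score $T$.

### 2.2 Measuring Departures from Fairness

Let $A'$ be an independent copy of $A$, put $X'=X(A')$, and fix $1\le q\le\infty$.

**Definition 1.** The *individual gap* of $d$ is
$$\Delta_{1,q}(d)=\|d(X')-d(X)\|_q.$$

For $q=1$, this is the probability that an admissions decision flips when race is redrawn. Up to a constant it is the "total effect" of Zhou et al. (2024). For $q=\infty$, it is a uniform bound of the kind used by Russell et al. (2017).

**Definition 2.** For $R=\emptyset$, the *mean gap* of $d$ is
$$\Delta_{2,q}(d)=\big\|\mathbb E[d(X')\mid X]-d(X)\big\|_q.$$

This measures the failure of $\mathbb E[D(a')\mid X]=\mathbb E[D\mid X]$, the equation by which Nilforoshan et al. define counterfactual fairness. Among identical-looking applicants, flips in opposite directions may cancel. The case $q=\infty$ corresponds to the tolerance of Wu et al. (2019).

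One could instead take the largest gap over fixed values of $a'$. This changes the individual gap, and the mean gap for two groups, by a bounded factor. It never decreases either gap, so all our upper bounds apply to that version too.

We write $\Delta_{\nu,q}$ with $\nu\in\{1,2\}$, and assume $R=\emptyset$ whenever $\nu=2$. The quantity of interest is

$$\mathrm{Val}_{\nu,q}(u,\varepsilon)=\sup\{u(d): d\text{ feasible},\ \Delta_{\nu,q}(d)\le\varepsilon\}.$$

## 3 Constructing Nearly Fair Policies

We start with the information that can be used at no cost in fairness.

**Definition 3.** An observed, affected node is *transparent* if all its parents are observed, and *opaque* otherwise. The statistic $Z$ consists of $V_j$ for each observed unaffected node and $U_j$ for each transparent node.

By (1), $Z$ is a function of $X$, and it takes the same value at $X(a')$. Policies that depend only on $Z$ therefore have zero gap. This is the familiar construction from non-descendants and residuals (Kusner et al., 2017; Plečko and Meinshausen, 2020). Let $\mathrm{Val}_Z(u)$ be the best utility of a feasible policy of this form. We assume that some node is opaque, since otherwise $(A,Z)$ determines $X$.

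A tolerance lets the college use the opaque covariates too. It can give them weight of order $\varepsilon$ for everyone, which gains order $\varepsilon$. Or it can use them freely for the few applicants whose opaque covariates barely respond to race. The second strategy depends on the following quantity.

**Definition 4.** The *cut number* $c$ is the smallest size of a set of transparent nodes that, for some opaque node $k$, meets every directed path from $A$ to $k$ avoiding $R$. If there is no such set, $c=\infty$.

The cut number can be found with one maximum-flow computation per opaque node.

Consider the applicants whose rank $U_j$ is below $\delta$ at every node of a minimum cut. They form a fraction $\delta^c$ of the pool, and they can be recognized from $Z$. Changing their race moves the cut variables, and hence $V_k$, by $O(\delta)$. Using $V_k$ for them gains order $\delta^c$ and creates an individual gap of order $\delta^{1+c/q}$. A suitably averaged version of this policy has mean gap of order $\delta^{2+c/q}$. This suggests the exponent

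$$\beta_{\nu,q}=\min\left\{1,\ \Big(\frac1q+\frac\nu c\Big)^{-1}\right\},\tag{2}$$

where $1/\infty=0$ and $1/0=\infty$.

**Proposition 1.** *For every $\theta\in\Theta$ there are a constant $C$ and an open ball of positive utilities, in the supremum norm, such that for each $u$ in the ball and all small $\varepsilon$,*
$$\mathrm{Val}_{\nu,q}(u,\varepsilon)\ge \mathrm{Val}_Z(u)+C^{-1}\varepsilon^{\beta_{\nu,q}}.$$

## 4 The Structure of Nearly Fair Policies

### 4.1 The Value of a Tolerance

A matching upper bound cannot hold in every model. For example, a mechanism might ignore its hidden parents. Like Nilforoshan et al., we exclude such coincidences using prevalence (Hunt et al., 1992). A statement holds for *almost every* $\theta\in\Theta$ if the exceptions form a shy set, the infinite-dimensional counterpart of a Lebesgue null set.

For a policy $d$, let $\bar d=\mathbb E[d(X)\mid Z]$. This policy has zero gap and uses the same budget as $d$.

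**Theorem 1.** *For almost every $\theta\in\Theta$ the following holds. For all $\nu$, $q$, and $0<\beta<\beta_{\nu,q}$, there is a constant $C$ such that every policy satisfies*
$$\mathbb E|d-\bar d|\le C\,\Delta_{\nu,q}(d)^\beta.\tag{3}$$
*Consequently, for every bounded utility, $\mathrm{Val}_{\nu,q}(u,0)=\mathrm{Val}_Z(u)$ and*
$$\mathrm{Val}_{\nu,q}(u,\varepsilon)-\mathrm{Val}_{\nu,q}(u,0)\le C\|u\|_\infty\,\varepsilon^\beta.$$
*For the utilities of Proposition 1, this difference equals $\varepsilon^{\beta_{\nu,q}+o(1)}$ as $\varepsilon\to0$.*

The table lists the four most common cases.

| Constraint | $(\nu,q)$ | Exponent |
|---|---|---|
| Probability that the decision flips | $(1,1)$ | $c/(c+1)$ |
| Largest individual gap | $(1,\infty)$ | $1$ |
| Average violation of the defining equation | $(2,1)$ | $c/(c+2)$ |
| Largest violation of the defining equation | $(2,\infty)$ | $\min\{1,c/2\}$ |

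The $o(1)$ cannot be removed in general, because logarithmic factors occur (Remark F.1). The theorem also covers penalized objectives.

**Corollary 1.** *Fix $\theta$ as in Theorem 1, a bounded utility $u$, and $0<\alpha<c$. If $\lambda>0$ and a feasible policy satisfies $u(d)-\lambda\Delta_{\nu,1}(d)\ge \mathrm{Val}_Z(u)$, then $u(d)-\mathrm{Val}_Z(u)\le C\lambda^{-\alpha/\nu}$, with $C$ independent of $d$ and $\lambda$.*

### 4.2 The Admissions Example

Suppose the college sees only race and test score. Then $T$ is opaque, $Z$ is empty, and $c=\infty$. Under each of our measures, a policy with gap $\varepsilon$ is within $\varepsilon^{1-o(1)}$ of a lottery. For the individual gap, this remains true if $M$ is declared resolving. It also holds for any number of tests that depend on race and on a single hidden ability.

Now let the college also see $E$. Then $E$ is transparent, $Z=U_E$, and $c=1$. An exactly fair policy uses the applicant's within-group rank in education and ignores the test. A flip probability of $\varepsilon$ can restore utility of order $\varepsilon^{1/2}$, and an average mean gap of $\varepsilon$ can restore order $\varepsilon^{1/3}$. The second rate requires randomized decisions, since $\Delta_{1,1}=\Delta_{2,1}$ for deterministic policies.

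If education has $n$ observed components in parallel, then $c=n$. If race also acts directly on the test, then $c=\infty$. Thus the more separate routes race has to the score, the less a small tolerance is worth.

### 4.3 Where a Tolerance Can Be Spent

Theorem 1 follows from a local statement. Fix an opaque node and an ordered pair of distinct groups $(a,a')$. Among members of group $a$ with $Z=z$, take the largest change in any parent of that node caused by setting $A$ to $a'$. A change in $A$ itself counts as $1$. Let $\kappa(z)\in[0,1]$ be the minimum of this quantity over opaque nodes and pairs of groups.

**Theorem 2.** *For almost every $\theta\in\Theta$:*

1. *$\mathbb E[\kappa(Z)^{-\alpha}]<\infty$ for all $0<\alpha<c$.*
2. *For each $\eta\in(0,1)$ there is a constant $C$ such that, for all policies $d$ and all $\delta\in(0,1]$,*
$$\mathbb E\big[\mathbb 1_{\kappa(Z)\ge\delta}\,|d-\bar d|\big]\le C\,\delta^{-\nu}\,\Delta_{\nu,1}(d)^{1-\eta}.\tag{4}$$

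The proof has four steps.

First, a nearly fair policy barely changes when a hidden variable is moved with the covariates held fixed, in either the actual or the counterfactual world. Each value of the hidden variables supplies a direction of motion. We show that generically these directions span the opaque coordinates, with bounds on arbitrarily high moments of their degeneracy.

Second, we replace the policy by a nearby smooth function with small derivatives in all these directions at once. This controls the policy's dependence on the last opaque covariate.

Third, we remove the opaque covariates one at a time. A direct induction would lose a factor $1/\delta$ at each one. We avoid this because averaging out a covariate harms fairness only in proportion to the effect of $A$ on its parents. That is exactly the weight the second step provides.

Fourth, for the mean gap, we run the Markov chain of counterfactuals introduced by Nilforoshan et al. The factor $\delta$ is squared, as in Cheeger's inequality (Lawler and Sokal, 1988).

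## 5 Discussion

The collapse of counterfactual fairness is stable under relaxation, and the graph determines how stable. When a tolerance buys a smaller power of $\varepsilon$ than the first, (4) shows that the extra gain comes from a vanishing fraction of applicants, those whose opaque covariates hardly respond to race. The choice of gap also matters: when $c=1$, standard choices give exponents $1$, $1/2$, and $1/3$.

These results have limits. The constants depend on the model and can be large near an exceptional one, so the rates do not fix the gain at a particular tolerance. Some utilities gain less than the worst-case rate. We assume smooth positive densities on bounded ranges, and other tail behavior may change the exponent. Finally, our path-specific results cover the individual gap and paths specified by resolving nodes. We do not treat arbitrary sets of paths.

## A Counterfactual Maps

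This appendix sets up coordinates. Appendix B identifies a prevalent set of models, and Appendix C proves a smoothing lemma. Appendices D, E, and F prove Theorem 2, Theorem 1, and Proposition 1.

Integrals over cubes use Lebesgue measure. Constants in $\lesssim$ and $\asymp$ may depend on the model, the budget, and fixed exponents and integers. They never depend on the policy, the point, $\varepsilon$, or $\delta$. We write $I\lesssim\varepsilon^{1-}$ if $I\lesssim\varepsilon^{1-\eta}$ for every $\eta\in(0,1)$. Put $\rho(t)=t(1-t)$.

Fix two groups, labeled $0$ and $1$. Let $T:v\mapsto\bar v$ send the values of all nodes in group $0$ to their counterfactual values in group $1$. At an unaffected node, $\bar v_j=v_j$. At an affected node, with $p=v_{\mathrm{pa}(j)}$ and $\bar p=\bar v_{\mathrm{pa}(j)}$,

$$F_j^1(\bar v_j\mid\bar p)=F_j^0(v_j\mid p).\tag{5}$$

Thus $T$ is a diffeomorphism of $[0,1]^m$ that preserves each face. It is *triangular*: $T_j$ depends only on $v_{\le j}$ and the mechanisms $\theta_{\le j}$, and $\partial_jT_j>0$.

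Let $s_j=|\bar v_j-v_j|$. For affected $j$, let $e_j=1$ if $A\to V_j$, and $e_j=|\bar p-p|_\infty$ otherwise. Then $e_j$ depends only on $v_{<j}$ and $\theta_{<j}$, and $s_i\le e_j\le1$ for all $i\in\mathrm{pa}(j)$. The densities are bounded above and below, so (5) gives $\rho(\bar v_j)\asymp\rho(v_j)$ and

$$s_j\asymp\rho(v_j)\,|B_j^1(v_j,\bar p)-B_j^0(v_j,p)|\lesssim\rho(v_j)e_j,\qquad |1-\partial_jT_j|\lesssim e_j.\tag{6}$$

The last bound uses $\partial_jT_j=f_j^0(v_j\mid p)/f_j^1(\bar v_j\mid\bar p)$.

Let $\Phi_a$ replace $v_j$ by $F_j^a(v_j\mid v_{\mathrm{pa}(j)})$ at every transparent node. This is a triangular diffeomorphism that involves only the observed coordinates. Write the new coordinates as $w=(z,y,h)$, where $z$ is the value of $Z$, $y$ lists the opaque nodes, and $h$ lists the hidden nodes. In each group, $w$ has a density bounded above and below.

The map $S=\Phi_1\circ T\circ\Phi_0^{-1}$ is triangular, preserves faces, and fixes $z$. For opaque $k$ we have $\partial_kS_k=\partial_kT_k$. We regard functions of $v$ as functions of $w$ through $\Phi_0$. Let $\hat s_j(z)$ and $\hat e_j(z)$ be the maxima of $s_j$ and $e_j$ over $(y,h)$. Then $\kappa$ is the minimum of $\hat e_k$ over opaque $k$ and ordered pairs of groups.

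For hidden $i$, let $H_i=\rho(h_i)\partial_{h_i}$, and let $W_i$ be its pullback under $S$. Both vector fields are smooth, are tangent to every face, and have no $z$-component. In the original coordinates, $W_i$ is characterized by

$$W_i\bar v_i=\rho(\bar v_i),\qquad W_i\bar v_j=0\quad(j\ne i).$$

By triangularity, $W_iv_j$ depends only on $v_{\le j}$ and $\theta_{\le j}$, and

$$W_iv_i=\rho(\bar v_i)/\partial_iT_i\asymp\rho(v_i).\tag{7}$$

**Lemma A.1.** *Let $g$ range over a bounded set of $C^\infty$ vector-valued functions on a unit cube, and let $\eta>0$. If $e=\max|g|_\infty\in(0,1]$, then $|g|_\infty\ge e/2$ on a subcube of side $\gtrsim e^\eta$.*

*Proof.* On coordinate lines, use the Landau–Kolmogorov inequality
$$\|g'\|_\infty\lesssim t^{-1}\|g\|_\infty+t^{r-1}\|g^{(r)}\|_\infty\qquad(0<t\le1)$$
with $t=e^{1/r}$ and an integer $r\ge\max\{2,1/\eta\}$. It gives $|\nabla g|\lesssim e^{1-1/r}$. So $|g|_\infty\ge e/2$ within a constant times $e^{1/r}$ of a maximizer. ∎

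## B Prevalence of Regular Models

Fix an opaque node $k$, one of its hidden parents $i=i(k)$, and $N\ge m+3$. Consider $N$ points $v^l=(v_O,h^l)$ with the same observed coordinates. Let $\bar h^l$ be the hidden part of $T(v^l)$. For opaque $j\le k$, form the vector
$$a_j=\big((W_iv_j)(v^l)\big)_{l\le N}\in\mathbb R^N.$$
Let $\sigma_k$ be the distance from $a_k$ to the span of the $a_j$ with $j<k$. Define

$$L_l(t)=\prod_{l'\ne l}(t-h_i^{l'})^2(t-\bar h_i^{l'})^2,\qquad \gamma_k=\min_l\ \rho(h_i^l)\,e_k(v^l)\,L_l(h_i^l),$$

$$\mu=\frac N{N-m},\qquad \Lambda_k=\frac{\rho(v_k)\,\gamma_k^{\mu}}{\sigma_k}.$$

We set $\Lambda_k=0$ where its numerator vanishes. Note that $\gamma_k\le1$ and that $\gamma_k$ involves only nodes before $k$.

**Definition B.1.** A model is *regular* if, for each ordered pair of distinct groups and each opaque $k$:

- **(R1)** $\int\hat e_k^{-\alpha}\,dz<\infty$ for all $0<\alpha<c$;
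- **(R2)** $\int e_k^{-1/2}\,dv<\infty$;
- **(R3)** $\int\Lambda_k^{N-m-1}\,dv_O\,dh^1\cdots dh^N<\infty$ for all $N\ge m+3$.

**Proposition B.1.** *Almost every model is regular.*

We use two facts from Hunt et al. (1992). A Borel set is shy if, for some finite-dimensional subspace, it meets every translate of that subspace in a Lebesgue null set. A countable union of shy sets is shy.

It suffices to take $\alpha$ rational, so there are countably many conditions. Each asks that the integral of a nonnegative, jointly Borel function be finite, and so each defines a Borel set of models.

For a given condition, we use the subspace of polynomial perturbations of the $B_j^a$ of degree at most $4N$, for a suitable $N$. The part of a translate lying in $\Theta$ is covered by countably many products of closed balls contained in $\Theta$, with one ball for each $\theta_j$. On such a product, the constants of Appendix A are uniform. We show that the integral in question has a finite integral over the product, in the manner of Hunt and Kaloshin (1997).

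**Lemma B.1.** *Let $g$ be a Borel map from a Euclidean ball to $\mathbb R^N$, and let $Q_1,\dots,Q_N$ be vectors of norm $\lesssim1$. Suppose that each map $t\mapsto g(\theta+\sum_lt_lQ_l)$ is affine where defined. Suppose its linear part is diagonal, with entries of modulus $\gtrsim\gamma$ and $\lesssim1$. Then for any subspace $\mathsf V$ of dimension at most $n<N$ and any $0<\lambda\le1$,*
$$\big|\{\theta:\operatorname{dist}(g(\theta),\mathsf V)\le\lambda\}\big|\lesssim\gamma^{-N}\lambda^{N-n}.$$

*Proof.* Call this set $E$, and fix $\theta$. The admissible $t\in[0,1]^N$ are mapped into a set of bounded diameter. The part of that set within $\lambda$ of $\mathsf V$ has volume $\lesssim\lambda^{N-n}$. Hence the set of $t\in[0,1]^N$ with $\theta+\sum t_lQ_l\in E$ has measure $\lesssim\gamma^{-N}\lambda^{N-n}$. It is empty unless $\theta$ lies in a bounded set. Its measure integrates over $\theta$ to $|E|$, by Fubini's theorem and translation invariance. ∎

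**Lemma B.2.** *Let $j$ be affected, and fix $v_{<j}$ and $\theta_{<j}$. Then*

$$\iint s_j^{-\alpha}\,dv_j\,d\theta_j\lesssim e_j^{-\alpha}\quad(0<\alpha<1),\qquad \int\big(\max_{v_j}s_j\big)^{-\alpha}d\theta_j\lesssim e_j^{-\alpha}\quad(0<\alpha<N).$$

*Proof.* Assume $e_j>0$, and let $G(t)=(B_j^1(t,\bar p)-B_j^0(t,p))/e_j$. By (6), $s_j\asymp\rho(v_j)e_j|G(v_j)|$.

Let $P(t)$ be a polynomial. If $A\to V_j$, add $P(t)$ to $B_j^0$ alone. Otherwise, add to the common function $B_j$ the product of $P(t)$ and a parent coordinate at which $|\bar p-p|_\infty$ is attained. Either perturbation changes $G$ by $\pm P$.

Taking $P=1$, Lemma B.1 in one dimension gives $|\{\theta_j:|G(t)|\le\lambda\}|\lesssim\lambda$, uniformly in $t$. Since $\rho^{-\alpha}$ is integrable for $\alpha<1$, the first bound follows.

For the second, take the Lagrange polynomials for the points $t_l=l/(N+1)$. Lemma B.1 gives $|\{\theta_j:\max_l|G(t_l)|\le\lambda\}|\lesssim\lambda^N$. ∎

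*Proof of Proposition B.1.*

**Condition (R2).** Take a path from $A$ to $k$ avoiding $R$. Working backward along it, alternate the bound $e_j\ge s_i$, for the preceding node $i$, with the first bound of Lemma B.2. At the child of $A$ we have $e_j=1$. Hence $\iint e_k^{-1/2}\,dv\,d\theta<\infty$.

**Condition (R1).** Let $j$ be affected. Fix $z_{<j}$ and $\theta_{<j}$, and choose the remaining earlier coordinates so that $e_j=\hat e_j$. If $j$ is transparent, then $dz_j\asymp dv_j$ at this point. Otherwise $v_j$ is one of the coordinates over which $\hat s_j$ maximizes. Lemma B.2 therefore gives

$$\begin{aligned}\iint\hat s_j^{-\alpha'}dz_j\,d\theta_j&\lesssim\hat e_j^{-\alpha'}&&(j\text{ transparent},\ 0<\alpha'<1),\\ \int\hat s_j^{-\alpha'}d\theta_j&\lesssim\hat e_j^{-\alpha'}&&(j\text{ hidden or opaque},\ 0<\alpha'<N).\end{aligned}\tag{8}$$

Choose an integer $n$ with $\alpha<n\le c$, and take $N\ge n$. Give transparent nodes capacity one and all other nodes unlimited capacity. By the integral max-flow min-cut theorem (Ford and Fulkerson, 1962), there are $n$ paths from $A$ to $k$ that avoid $R$, repetitions allowed, with no transparent node on two of them.

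Place a token on each path, at the node just before $k$. Put $\hat s_A=1$. Then $\hat e_k^{-\alpha}$ is at most the product over tokens of $\hat s^{-\alpha/n}$, evaluated at each token's node.

Integrate this product over the variables belonging to nodes $k-1,k-2,\dots,1$, in that order. At node $j$, only the tokens at $j$ depend on those variables. Their total exponent is at most $\alpha<N$, and at most $\alpha/n<1$ if $j$ is transparent. So (8) applies. Since $\hat e_j\ge\hat s_i$ for each parent $i$, we may then move those tokens one step back along their paths. All tokens end at $A$, which shows that $\iint\hat e_k^{-\alpha}\,dz\,d\theta<\infty$.

**Condition (R3).** Fix the points $v^l$ and $\theta_{<k}$, with $\rho(v_k)\gamma_k>0$. This fixes $\gamma_k$, the vectors $a_j$ for $j<k$, and the parent vectors $p^l,\bar p^l$ of node $k$. Applying $W_i$ to (5) gives, at each point,

$$f_k^0(v_k\mid p)\,W_iv_k=\rho(\bar v_k)\rho(\bar v_i)\,\partial_{p_i}B_k^1(\bar v_k,\bar p)-\rho(v_k)\,\nabla_pB_k^0(v_k,p)\cdot W_ip.\tag{9}$$

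The vector $W_ip$ does not depend on $\theta_k$.

Suppose first that $A$ is not a parent of $k$. Let $n^l=(p^l-\bar p^l)/|p^l-\bar p^l|_2$. Define a polynomial in the parent vector $x$ by

$$Q_l(x)=L_l(x_i)\,(x_i-h_i^l)\,\langle x-\bar p^l,n^l\rangle.$$

It vanishes at all $2N$ points $p^{l'},\bar p^{l'}$, and its gradient vanishes at those with $l'\ne l$. Adding $\sum t_lQ_l$ to $B_k$ therefore leaves $\bar v_k$ and $f_k^0$ unchanged at every $v^l$. It changes the right side of (9) at $v^l$ by

$$-t_l\,|p^l-\bar p^l|_2\Big[\rho(\bar v_k)\rho(\bar h_i^l)L_l(\bar h_i^l)(n_i^l)^2+\rho(v_k)L_l(h_i^l)\,W_iv_i\Big].$$

Both terms in the bracket are nonnegative, so they cannot cancel. By (7), $a_k/\rho(v_k)$ is affine in $t$, with diagonal coefficients of modulus $\gtrsim\gamma_k$ and $\lesssim1$.

If $A$ is a parent of $k$, use $Q_l(x)=L_l(x_i)(x_i-h_i^l)$ and perturb $B_k^0$ alone. The change is then $-t_l\rho(v_k)L_l(h_i^l)W_iv_i$, and the same conclusion holds.

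Apply Lemma B.1 with $n=m$ and threshold $\lambda\gamma_k^\mu$. It gives $|\{\theta_k:\Lambda_k\ge1/\lambda\}|\lesssim\lambda^{N-m}$ for $\lambda\le1$. Hence $\int\Lambda_k^{N-m-1}d\theta_k\lesssim1$, uniformly in everything we fixed. Integrating over those variables completes the proof. ∎

## C Smoothing Nearly Invariant Functions

The next lemma turns near-invariance of a measurable function into bounds on derivatives. Averaging over products of flows goes back to Hörmander (1967), and approximation by free nilpotent algebras to Rothschild and Stein (1976). The integration by parts is of the kind used in Malliavin calculus. We need a version in which the fields may degenerate.

**Lemma C.1.** *Let $Y_1,\dots,Y_n$ be smooth vector fields on a closed unit cube with coordinates $(z,x)$. Suppose they are tangent to every face and have no $z$-component. Let $J=\det\sum_iY_iY_i^\top$, computed in the $x$-coordinates, and suppose $\int J^{-s}<\infty$ for some $s>0$.*

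*Let $\varphi$ be measurable with values in $[0,1]$, let $0<\varepsilon\le1$, and suppose that*
$$\|\varphi\circ e^{tY_i}-\varphi\|_1\lesssim\varepsilon\qquad\text{for all }i\text{ and }|t|\le1.$$
*Then for each $\eta\in(0,1)$ there is a smooth $\psi$ such that, for all $i$,*
$$\|\psi-\varphi\|_1\lesssim\varepsilon,\qquad\|Y_i\psi\|_1\lesssim\varepsilon^{1-\eta},\qquad\|Y_i\psi\|_\infty\lesssim\varepsilon^{-\eta}.$$

*Proof.* The flows are diffeomorphisms of the cube that preserve $z$ and have bounded Jacobians for bounded times. The hypothesis therefore survives a change of $O(\varepsilon)$ to $\varphi$ in $L^1$, and we may assume that $\varphi$ is smooth.

For a word $(i_1,\dots,i_L)$, put $\Xi_\tau=e^{\tau_LY_{i_L}}\circ\dots\circ e^{\tau_1Y_{i_1}}$. Let $Y_l^\tau$ be the pullback of $Y_{i_l}$ under the composition of the first $l-1$ flows. Then
$$\partial_{\tau_l}(\varphi\circ\Xi_\tau)=Y_l^\tau(\varphi\circ\Xi_\tau),$$
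and $\|\varphi\circ\Xi_\tau-\varphi\|_1\lesssim\varepsilon$ for bounded $\tau$. Given $t\in(0,1]$ and a smooth, compactly supported probability density $\chi$, define

$$\psi=\int\varphi\circ\Xi_{t\tau}\ \chi(\tau)\,d\tau.\tag{10}$$

Then $\|\psi-\varphi\|_1\lesssim\varepsilon$. Suppose a tangent vector $\mathsf v$ at some point can be written as
$$\mathsf v=\sum_lG_l(\tau)\,tY_l^{t\tau}+\mathsf r(\tau)$$
for $\tau$ near $\operatorname{supp}\chi$, with $G$ smooth. Integration by parts in $\tau$ gives, at that point,

$$\mathsf v\psi=-\int(\varphi\circ\Xi_{t\tau}-\varphi)\operatorname{div}_\tau(\chi G)\,d\tau+\int\mathsf r(\tau)(\varphi\circ\Xi_{t\tau})\,\chi\,d\tau.\tag{11}$$

We use this identity twice.

**A crude gradient bound.** Let $\gamma=\varepsilon^{1/s}$, so that $|\{J\le2\gamma\}|\lesssim\varepsilon$. Take the word $(1,\dots,n)$, and let $t$ be a small constant times $\gamma$. Where $J\ge\gamma$, the matrix $\mathbf Y$ with columns $Y_l^{t\tau}$ satisfies $\det\mathbf Y\mathbf Y^\top\ge\gamma/2$.

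For a unit vector $\mathsf v$ in the $x$-directions, take $G=t^{-1}\mathbf Y^\top(\mathbf Y\mathbf Y^\top)^{-1}\mathsf v$ and $\mathsf r=0$. Then (11) gives $|\nabla_x\psi|\lesssim\gamma^{-3}$ on $\{J\ge\gamma\}$.

Multiply $\psi$ by a smooth cutoff of $J/\gamma$ that is $0$ below $1$ and $1$ above $2$. The product takes values in $[0,1]$ and is within $O(\varepsilon)$ of $\varphi$ in $L^1$. Replacing $\varphi$ by it, we may assume that $|\nabla_x\varphi|\lesssim\gamma^{-3}$ everywhere.

**The sharp bound.** Put $t=\varepsilon^\eta$, and choose an integer $r\ge(1+3/s)/\eta$. Let $\mathfrak g$ be the free Lie algebra on $\xi_1,\dots,\xi_n$, modulo brackets of length greater than $r$. For a word and times $\tau$, set

$$\zeta_l(\tau)=e^{\tau_1\operatorname{ad}\xi_{i_1}}\cdots e^{\tau_{l-1}\operatorname{ad}\xi_{i_{l-1}}}\xi_{i_l}.$$

Over all words and times, these elements span a subspace that contains the generators and is invariant under each $\operatorname{ad}\xi_i$. That subspace is $\mathfrak g$.

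Choose finitely many of them that span, and concatenate their words, following each by its reversal with negated times. This gives one word and one $\tau^*$ at which the $\zeta_l(\tau^*)$ span $\mathfrak g$. Near $\tau^*$ we can therefore write $\xi_i=\sum_lG_{il}(\tau)\zeta_l(\tau)$ with $G_{il}$ smooth. Take $\chi$ supported in that neighborhood.

Identify $\mathfrak g$ with the part of the free Lie algebra of degree at most $r$. Let $\pi_t$ be the linear map that sends each bracket of the $\xi_i$ of length at most $r$ to the same bracket of the $tY_i$. The Taylor series of pullback by $e^{\tau Y}$ is $e^{\tau\operatorname{ad}Y}$, so $tY_l^{t\tau}=\pi_t\zeta_l(\tau)+O(t^{r+1})$. Hence

$$tY_i=\sum_lG_{il}(\tau)\,tY_l^{t\tau}+O(t^{r+1}),$$

and the remainder has no $z$-component. Define $\psi$ by (10). Then (11) gives

$$|Y_i\psi|\lesssim t^{-1}\int_{\operatorname{supp}\chi}|\varphi\circ\Xi_{t\tau}-\varphi|\,d\tau+t^r\gamma^{-3}.$$

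Since $t^r\gamma^{-3}\le\varepsilon$, both derivative bounds follow. ∎

## D Proof of Theorem 2

Fix a regular model. Part 1 follows from (R1), because $Z$ has a bounded density. For part 2, fix a pair of groups. For measurable functions $\varphi_0,\varphi_1$ of $(z,y)$ with values in $[0,1]$, define

$$\mathcal E(\varphi_0,\varphi_1)=\int|\varphi_0-\varphi_1\circ S|\,dw.$$

We prove each bound for every $\varepsilon\in(0,1]$ with $\varepsilon\ge\mathcal E$. The case $\mathcal E=0$ follows by letting $\varepsilon\to0$.

### D.1 One Opaque Covariate

**Lemma D.1.** *Let $k$ be opaque, and suppose $\varphi_0,\varphi_1$ depend only on $(z,y_{\le k})$. Put $g_0=\varphi_0-\int\varphi_0\,dy_k$. Then $\int e_k|g_0|\,dw\lesssim\varepsilon^{1-}$.*

*Proof.* Fix $N\ge m+3$ and $\eta\in(0,1)$. Work on the cube with coordinates $(z,y_{\le k},h^1,\dots,h^N)$, where each $h^l$ is a copy of the hidden coordinates before $k$. By triangularity, for hidden $i<k$ the fields $H_i$ and $W_i$ act on $(z,y_{\le k},h^l)$. Call these copies $H_i^l$ and $W_i^l$, and let $\mathcal Y$ be the family of all of them.

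We check the hypotheses of Lemma C.1. The flow of $H_i^l$ preserves $\varphi_0$. The flow of $W_i^l$ preserves $\varphi_1\circ S(z,y,h^l)$, which is within $\varepsilon$ of $\varphi_0$ in $L^1$. So $\varphi_0$ is nearly invariant, as required.

To bound $J$ from below, use the Cauchy–Binet formula and keep only the minors that contain all the columns $H_i^l$. This gives $J\ge\prod_{l,i}\rho(h_i^l)^2\cdot\det\mathbf W\mathbf W^\top$, where $\mathbf W$ is the matrix of $y$-components of the $W_i^l$. The determinant is the product of the squared distances from each row to the span of the earlier rows. Deleting columns can only reduce these distances, so

$$J\ge\prod_{l,i}\rho(h_i^l)^2\prod_{j\le k\text{ opaque}}\sigma_j^2.$$

Each $\gamma_j$ is bounded below by a product of factors of the forms $\rho(h_i^l)$, $e_j(v^l)$, $|h_i^l-h_i^{l'}|$, and $|h_i^l-\bar h_i^{l'}|$, with $l\ne l'$. Each factor has an integrable negative power. For $e_j$ this is (R2), and for the last form it holds because $\bar h^{l'}$ does not depend on $h^l$. Since $\sigma_j^{-1}=\Lambda_j\,\rho(y_j)^{-1}\gamma_j^{-\mu}$ almost everywhere, (R3) and Hölder's inequality give $\int J^{-s}<\infty$ for some $s>0$.

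Let $\psi$ be the function that Lemma C.1 provides for $\varphi_0$. At almost every point there is a unit vector $\xi\in\mathbb R^N$ orthogonal to the $a_j$ with $j<k$, such that $\langle\xi,a_k\rangle=\sigma_k$. Then $\sum_l\xi_lW_{i(k)}^l$ equals $\sigma_k\partial_{y_k}$ plus a combination of the $H_i^l$. The coefficients of that combination are bounded, since the fields are smooth and tangent to the faces. Therefore

$$\gamma_k^\mu\,\rho(y_k)\,|\partial_{y_k}\psi|\lesssim\Lambda_k\sum_{Y\in\mathcal Y}|Y\psi|.$$

Put $r=N-m-1$. By (R3) and Hölder's inequality, the right side has integral
$$\lesssim\sum_Y\|Y\psi\|_1^{1-1/r}\|Y\psi\|_\infty^{1/r}\lesssim\varepsilon^{1-\eta-1/r}.$$

Every smooth $f$ on $[0,1]$ satisfies
$$\int\Big|f-\int f\Big|\le\iint|f(t)-f(t')|\,dt\,dt'\le2\int\rho|f'|.$$
Apply this in $y_k$, on which $\gamma_k$ does not depend. Then replace $\psi$ by $\varphi_0$, at a cost of $O(\varepsilon)$. We obtain

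$$\int\gamma_k^\mu|g_0|\lesssim\varepsilon^{1-\eta-1/r}.\tag{12}$$

It remains to integrate out the $h^l$. Fix $(z,y)$, let $\tilde e=\max_he_k$, and suppose $\tilde e>0$. By Lemma A.1, for any $\eta'>0$ there is a cube of values of $h$, of side $\ell\gtrsim\tilde e^{\eta'}$, on which $e_k\ge\tilde e/2$.

Draw the $h^l$ independently and uniformly from this cube, and let $i=i(k)$. By a union bound, with probability at least $1/2$ every $h_i^l$ is at least $\ell/(16N^2)$ away from $0$, from $1$, and from all $h_i^{l'},\bar h_i^{l'}$ with $l'\ne l$. In that event $\gamma_k\gtrsim\tilde e\,\ell^{4N}$. Choosing $\eta'$ small in terms of $N$ and $\eta$, we get

$$\int\gamma_k^\mu\,dh^1\cdots dh^N\gtrsim\ell^{Nm}(\tilde e\,\ell^{4N})^\mu\gtrsim\tilde e^{\mu+\eta}.$$

Since $|g_0|\le1$, Jensen's inequality and (12) now give
$$\int e_k|g_0|\le\Big(\int\tilde e^{\mu+\eta}|g_0|\Big)^{1/(\mu+\eta)}\lesssim\varepsilon^{(1-\eta-1/r)/(\mu+\eta)}.$$
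The exponent tends to $1$ as $N\to\infty$ and $\eta\to0$. ∎

### D.2 The Individual Gap

For a function $\varphi$ of $(z,y)$, write $\varphi^\circ(z)=\int\varphi\,dy$.

**Lemma D.2.** *For all $\varphi_0,\varphi_1$, we have $\int\kappa\,|\varphi_0-\varphi_0^\circ|\lesssim\varepsilon^{1-}$.*

*Proof.* We induct on the length of the initial segment of opaque coordinates on which the two functions depend. If it is empty, the left side is zero. Otherwise let $k$ be its last node. For $a=0,1$, put

$$\varphi_a'=\int\varphi_a\,dy_k,\qquad g_a=\varphi_a-\varphi_a',\qquad\omega_a=\int|g_a|\,dy_k.$$

Lemma D.1 says that $\int e_k\omega_0\lesssim\varepsilon^{1-}$.

Let $I=\partial_kS_k$. Then $\int I\,dy_k=1$, and $|1-I|\lesssim e_k$ by (6). Changing variables in $y_k$ gives

$$\varphi_0'-\varphi_1'\circ S=\int(\varphi_0-\varphi_1\circ S)\,I\,dy_k+\int g_0\,(1-I)\,dy_k.$$

Hence $\mathcal E(\varphi_0',\varphi_1')\lesssim\varepsilon^{1-}$, and so $\|g_0-g_1\circ S\|_1\lesssim\varepsilon^{1-}$. In the same way,

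$$\omega_0-\omega_1\circ S=\int\big(|g_0|-|g_1\circ S|\big)I\,dy_k+\int|g_0|\,(1-I)\,dy_k,$$

so $\mathcal E(\omega_0,\omega_1)\lesssim\varepsilon^{1-}$. Neither pair depends on $y_k$. The induction hypothesis therefore yields

$$\int\kappa\,|\varphi_0'-\varphi_0^\circ|\lesssim\varepsilon^{1-},\qquad\int\kappa\,|\omega_0-\omega_0^\circ|\lesssim\varepsilon^{1-}.\tag{13}$$

Let $\Gamma=\{w:e_k(w)\ge\kappa(z)/2\}$. Since $\hat e_k\ge\kappa$, Lemma A.1 shows that the section of $\Gamma$ over $z$ has measure $\gtrsim\kappa(z)^\eta$. Thus

$$\int\kappa^{1+\eta}\omega_0^\circ\lesssim\int_\Gamma\kappa\,\omega_0^\circ\le\int\kappa\,|\omega_0-\omega_0^\circ|+2\int e_k\omega_0\lesssim\varepsilon^{1-}.$$

As $\eta$ is arbitrary, Jensen's inequality gives $\int\kappa|g_0|=\int\kappa\,\omega_0^\circ\lesssim\varepsilon^{1-}$. Adding the first bound in (13) completes the induction. ∎

Now let $d$ be a policy, and let $\varphi_a$ be its restriction to group $a$, written in the coordinates $\Phi_a$. Keep group $0$ fixed, and let each other group in turn play the role of group $1$. The densities are bounded below, so $\mathcal E(\varphi_0,\varphi_1)\lesssim\Delta_{1,1}(d)$.

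The map $S$ fixes $z$ and has bounded Jacobian, so Lemma D.2 also bounds $\int\kappa|\varphi_1-\varphi_0^\circ|$. Summing over groups,

$$\mathbb E\big[\kappa(Z)|d-\bar d|\big]\le2\,\mathbb E\big[\kappa(Z)|d-\varphi_0^\circ(Z)|\big]\lesssim\Delta_{1,1}(d)^{1-}.$$

This proves (4) for $\nu=1$.

### D.3 The Mean Gap

Let $R=\emptyset$ and $U=(U_1,\dots,U_m)$. Given $U$, the variables $X$ and $X'$ are independent and identically distributed. Hence

$$Kf(X):=\mathbb E[f(X')\mid X]=\mathbb E\big[\,\mathbb E[f(X)\mid U]\mid X\big].\tag{14}$$

So $K$ is a Markov operator that contracts $L^1$ and is self-adjoint on $L^2$, with spectrum in $[0,1]$. The statistic $Z$ is a function of $X$ and also of $U$. Therefore $K$ commutes with multiplication by functions of $Z$, and it preserves conditional means given $Z$.

Replace $d$ by $d\,\mathbb 1_{\kappa(Z)\ge\delta}$, which does not increase its gap. Let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge\|Kd-d\|_1$. Put $g_0=d-\bar d$ and $r=\|g_0\|_1$, and assume $r>0$. We must show that $\delta^2r\lesssim\varepsilon^{1-}$.

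Define $g_1,g_2,\dots$ by conditioning alternately on $U$ and on $X$. Then $g_{2l}=K^ld-\bar d$, and $\|g_{2l}-g_0\|_1\le l\varepsilon$. The policy $K^ld$ is supported on $\{\kappa\ge\delta\}$, and $\Delta_{1,1}(K^ld)\le2\|g_{2l}-g_{2l+1}\|_1$. The case $\nu=1$ therefore gives

$$r-l\varepsilon\le\|g_{2l}\|_1\lesssim\delta^{-1}\|g_{2l}-g_{2l+1}\|_1^{1-\eta}.\tag{15}$$

To find a small increment, we use the convex function
$$\Psi(t)=(r+|t|)\log(1+|t|/r)-|t|.$$
It satisfies $\Psi''(t)=1/(r+|t|)$ and $0\le\Psi(t)\le|t|\log(1+|t|/r)$. Expand $\Psi(g_l)$ about $g_{l+1}$. The linear term has mean zero, because $g_{l+1}$ is a conditional expectation of $g_l$. Thus

$$\mathbb E\Psi(g_l)-\mathbb E\Psi(g_{l+1})\ge\frac12\,\mathbb E\frac{(g_l-g_{l+1})^2}{r+|g_l|+|g_{l+1}|}\ge\frac{\|g_l-g_{l+1}\|_1^2}{6r}.$$

The last step is the Cauchy–Schwarz inequality, with $\|g_l\|_1\le r$. Summing over $l$,
$$\sum_l\|g_l-g_{l+1}\|_1^2\le6r^2\log(1+1/r).$$

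So some $l<\lceil r/(2\varepsilon)\rceil$ has $\|g_{2l}-g_{2l+1}\|_1^2\le12\,\varepsilon r\log(1+1/r)$. For this $l$ we have $l\varepsilon\le r/2$, and (15) yields

$$\delta^2r^2\lesssim\big(\varepsilon r\log(1+1/r)\big)^{1-\eta}\lesssim\varepsilon^{1-\eta}r^{1-2\eta}.$$

Hence $(\delta^2r)^{1+2\eta}\lesssim\varepsilon^{1-\eta}$. Since $\eta$ is arbitrary, this proves (4) for $\nu=2$. Together with Proposition B.1, Theorem 2 follows. ∎

## E Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix a regular model, and let $\varepsilon=\Delta_{\nu,q}(d)$. Since $\beta<\beta_{\nu,q}$, we can choose $0<\alpha<c$ with $\beta(1/q+\nu/\alpha)<1$.

For $\delta=1,\frac12,\frac14,\dots$, let $E_\delta=\{\delta\le\kappa(Z)<2\delta\}$. By part 1 of Theorem 2, these events cover the space up to a null set, and $\Pr(E_\delta)\lesssim\delta^\alpha$. The counterfactual does not change $Z$, so Hölder's inequality gives
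$$\Delta_{\nu,1}(d\,\mathbb 1_{E_\delta})\lesssim\varepsilon\,\delta^{\alpha(1-1/q)}.$$
Applying (4) to $d\,\mathbb 1_{E_\delta}$, we get

$$\mathbb E\big[\mathbb 1_{E_\delta}|d-\bar d|\big]\lesssim\min\Big\{\delta^\alpha,\ \delta^{-\nu}\big(\varepsilon\,\delta^{\alpha(1-1/q)}\big)^{1-\eta}\Big\}.$$

For small $\eta$, the number $t=\beta/(1-\eta)$ is less than $1$. The geometric mean of the two bounds, with weights $1-t$ and $t$, is

$$\varepsilon^\beta\,\delta^{(1-t)\alpha-t\nu+\beta\alpha(1-1/q)}.$$

As $\eta\to0$, the exponent of $\delta$ tends to $\alpha\big(1-\beta(1/q+\nu/\alpha)\big)>0$. Fix $\eta$ so that this exponent is positive, and sum over $\delta$. This proves (3).

If $d$ is feasible, then so is $\bar d$, and $u(d)\le u(\bar d)+\|u\|_\infty\,\mathbb E|d-\bar d|$. This gives the statements about bounded utilities. Proposition 1 supplies the matching lower bound. ∎

*Proof of Corollary 1.* Let $G=u(d)-\mathrm{Val}_Z(u)$ and $\beta=\alpha/(\alpha+\nu)<\beta_{\nu,1}$. By hypothesis $\Delta_{\nu,1}(d)\le G/\lambda$, so Theorem 1 gives $G\lesssim(G/\lambda)^\beta$. Rearranging, $G\lesssim\lambda^{-\beta/(1-\beta)}=\lambda^{-\alpha/\nu}$. ∎

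## F Proof of Proposition 1

Let $k$ be an opaque node that attains the cut number, or any opaque node if $c=\infty$. Put $g(X)=V_k-\mathbb E[V_k\mid Z]$. Then $|g|\le1$. The density of $(Z,V_k)$ is bounded above and below, so $\mathbb E[g^2\mid Z]\ge2c_0$ for some $c_0>0$. We consider the utilities with $\|u-2-g\|_\infty<\gamma$, for a small constant $\gamma<1$. These are positive. Let $b_0=\min\{b,1-b\}$.

**Lemma F.1.** *Let $\omega(Z)\in[0,1]$ and $f(X)\in[-1,1]$ satisfy*
$$\mathbb E\omega\le b_0/2,\qquad\mathbb E[f\mid Z]=0,\qquad\mathbb E[\omega fg]\ge c_0\,\mathbb E\omega.$$
*If $\gamma$ is small in terms of $b_0$ and $c_0$, then for every $\varepsilon\ge\Delta_{\nu,q}(\omega f)$,*
$$\mathrm{Val}_{\nu,q}(u,\varepsilon)-\mathrm{Val}_Z(u)\gtrsim\mathbb E\omega.$$

Here the gap of $\omega f$ is defined by the same formula as for a policy.

*Proof.* Since $u>0$, it suffices to improve on each policy $d^*(Z)$ with $\mathbb Ed^*=b$. The policy $(1-\omega)d^*+\omega(b+b_0f)$ has mean within $\mathbb E\omega$ of $b$. Mix it with the constant policy $0$ or $1$, giving the constant a weight $t\le\mathbb E\omega/b_0\le1/2$, to obtain a policy $d$ with mean $b$.

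Then $\|d-d^*\|_1\le2\,\mathbb E\omega/b_0$, and $d$ is a function of $Z$ plus $(1-t)b_0\omega f$. So its gap is at most $\varepsilon$. Since $\mathbb E[d-d^*]=0$ and $\mathbb E[g\mid Z]=0$,

$$u(d)-u(d^*)\ge(1-t)b_0\,\mathbb E[\omega fg]-\gamma\|d-d^*\|_1\ge\Big(\frac{b_0c_0}2-\frac{2\gamma}{b_0}\Big)\mathbb E\omega.\qquad∎$$

We apply the lemma in three ways.

**Spreading the tolerance.** Take $\omega=\varepsilon/2$ and $f=g$. This gains order $\varepsilon$, which settles every case with $\beta_{\nu,q}=1$. We may now assume $c<\infty$.

**Concentrating the individual gap.** Let $\mathcal C$ be a minimum cut for $k$, and let $E=\{U_j\le\delta\text{ for all }j\in\mathcal C\}$. This event depends only on $Z$ and has probability $\delta^c$.

On $E$, the actual and counterfactual values of each node of $\mathcal C$ are $O(\delta)$. Now suppose $j\notin\mathcal C$ is affected, and every path from $A$ to $j$ avoiding $R$ meets $\mathcal C$. Then $A$ is not a parent of $j$. Each affected parent of $j$ either lies in $\mathcal C$ or has the same property. By induction and (6), $s_j\lesssim\delta$ on $E$ for all such $j$, including $k$. Hence

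$$|g(X')-g(X)|\lesssim\delta\quad\text{on }E.\tag{16}$$

Take $\omega=\mathbb 1_E$ and $f=g$. The gain is $\gtrsim\delta^c$, and $\Delta_{1,q}(\omega f)\lesssim\delta^{1+c/q}$.

**Concentrating the mean gap.** Keep $\omega=\mathbb 1_E$, and take $f=n^{-1}\sum_{l=0}^{n-1}K^lg$, with $K$ as in (14). Then $|f|\le1$ and $\mathbb E[f\mid Z]=0$. The sum defining $Kf-f$ telescopes, so $|Kf-f|\le2/n$.

Put $g_E=g\,\mathbb 1_E$. By (16),
$$\langle g_E,g_E-Kg_E\rangle=\tfrac12\,\mathbb E\big[(g_E(X')-g_E(X))^2\big]\lesssim\delta^{c+2}.$$
Since $1-x^l\le n(1-x)$ for $x\in[0,1]$ and $l<n$, the spectral theorem gives

$$\mathbb E[\omega fg]=\frac1n\sum_{l=0}^{n-1}\langle g_E,K^lg_E\rangle\ge2c_0\delta^c-Cn\,\delta^{c+2}.$$

Let $n$ be the integer part of a sufficiently small constant times $\delta^{-2}$. Then Lemma F.1 applies for small $\delta$. The gain is $\gtrsim\delta^c$, and $\Delta_{2,q}(\omega f)\lesssim\delta^{2+c/q}$.

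In the last two constructions, choose $\delta^{\nu+c/q}$ to be a small constant times $\varepsilon$. The gain is then at least a constant times $\varepsilon^{1/(1/q+\nu/c)}$, as required. ∎

**Remark F.1.** Consider the chain $A\to V_1\to V_2\to V_4$, with these nodes observed, and give $V_4$ one further parent $V_3$, a hidden root. Then $c=1$, and (6) gives $s_4\lesssim U_1U_2$. Use the event $E=\{U_1U_2\le\delta\}$ in the second construction. It gains order $\delta\log(1/\delta)$, with flip probability $O(\delta^2\log(1/\delta))$. The gain at tolerance $\varepsilon$ is therefore at least of order $\sqrt{\varepsilon\log(1/\varepsilon)}$, so (3) can fail at $\beta=\beta_{\nu,q}$.
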